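# ON A SINGLE-EXCHANGE PROOF OF THE RESERVATION PRICE RULE

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short proof of the Roberts–Weitzman form of the Gittins index theorem: it is optimal always to develop a project whose reservation price is highest. There are finitely many projects, each with countably many states and with state-dependent discount factors below one. Reading discounting as a chance of termination, we assume that each project operated alone terminates almost surely and has finite expected total absolute reward. (Bounded rewards and discount factors bounded away from one suffice.) The proof compares an arbitrary policy with one rearrangement of it. The difference in their payoffs is a sum of one-project terms, each controlled by the definition of the reservation price.

## Introduction

A decision maker holds several independent projects and can advance only one at a time. Advancing a project yields a reward and changes its state at random, while the others wait. Roberts and Weitzman [1980] attach to each state of each project a reservation price, the lump sum for which one would just be willing to abandon it. Their basic theorem is that comparing these prices solves the whole problem. The aim of this paper is to prove that theorem with as little apparatus as possible.

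The idea is as follows. Regard discounting as a risk that the process will end, and charge a fee when it ends, equal to the highest current reservation price. Every policy pays the fee exactly once, so the ranking of policies is unaffected. But now no project can be operated at an expected profit, while the leading project has an opening run which comes as close as we like to breaking even. Move that run to the front of any policy. Then one of two things happens. Either the process survives the run, and everything else goes on as before, or it does not, and we forgo some work on the other projects. That work was unprofitable anyway.

The theorem goes back to Gittins and Jones [1974] and Gittins [1979], and it has many proofs. Whittle [1980], Roberts and Weitzman, and Scully and Terenin [2025] solve the one-project problem for every value of a fallback reward, and then differentiate or integrate with respect to that value. Tsitsiklis [1994] eliminates states by induction, and Bertsimas and Niño-Mora [1996] use linear programming duality. Both of these arguments are for finitely many states.

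The simplest earlier proof, in our view, is that of Weber [1992].¹ It cuts every project into a succession of runs, at the record lows of its index, and assigns each run a charge that makes it exactly fair. It then shows that the index rule never leaves a run at a loss, and that this rule collects the resulting decreasing sequences of charges in the best order. The present proof needs one run of one project, at one charge. The run need not be optimal, so no optimal stopping rule has to be shown to exist or be identified. In the exchange, the reservation prices of future states play no part, and ties need no attention. What we give up is the formula for the optimal value that Weber's and Whittle's methods supply.

The ingredients are borrowed. The termination device is used by Roberts and Weitzman, and the fee is Weber's fair charge held at a single level. The closest earlier argument is the interchange proof of Varaiya, Walrand and Buyukkoc [1985], whose rearranged policy we use. They compare the two policies in calendar time, which requires tracking how far each reward is advanced or delayed and estimating the resulting weighted sums. Our contribution is to replace that calculation by identity (7) below, in which no dates or discount factors appear.²

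> ¹ For versions with termination in place of discounting, see Dumitriu, Tetali and Winkler [2003] and Cowan, Katehakis and Ross [2023].
>
> ² Cowan, Katehakis and Ross [2023, Theorem 1] make a similar path-by-path comparison for a single selection, in the special case of nonincreasing terminal payoffs. They then reduce the general case to that one.

## The Model

Projects are numbered $n=1,\dots,N$, and each has a countable set of states. Selecting project $n$ in state $i$ pays $R_i^n$, moves that project to state $j$ with probability $P_{ij}^n$, and multiplies all later rewards by $\beta_i^n\in[0,1)$. No other project moves. The state of the system is $S=(i(1),\dots,i(N))$. A *policy* selects one project at each decision time on the basis of the history, possibly at random. Its *value* is its expected total discounted reward.

Equivalently, there is no discounting, but after paying its reward a selection terminates the whole process with probability $1-\beta_i^n$. The project moves to $j$ with probability $Q_{ij}^n=\beta_i^nP_{ij}^n$. The chance of surviving a sequence of selections is the product of their discount factors, so every policy has the same value in both versions. We use the second, and assume:

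**(A)** *Each project, operated alone from any state, terminates with probability one, and the expected sum of the absolute values of its rewards is finite.*

This holds whenever rewards are bounded and $\sup\beta_i^n<1$, and in particular whenever there are finitely many states.³

It is helpful to settle all chance events in advance. Operate each project alone until it terminates, and write down each selection on a card. The card shows the reward, together with either the next state or the word STOP. This gives $N$ independent, finite *decks*, each having STOP on its last card and on no other. A policy turns cards one at a time from the tops of the decks until it meets a STOP. At every stage, given the history, the unturned cards form independent decks for the current states.

Let $M$ be the sum of the absolute rewards on all cards of all decks. By (A), $EM<\infty$, which justifies all the expectations below.

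Let $\Psi(S)$ be the supremum of the values of all policies starting from $S$, and let $\Psi^n(S)$ be the supremum over those which select project $n$ first. Conditioning on the first card gives

$$\Psi^n(S)=R_i^n+\sum_j Q_{ij}^n\,\Psi(S_{n\to j}), \tag{1}$$

where $i=i(n)$ and $S_{n\to j}$ is $S$ with project $n$ moved to state $j$.

> ³ Roberts and Weitzman appeal to a contraction argument and treat the number of reservation prices as finite. Condition (A) is Assumption 3.3(a) of Scully and Terenin [2025]. If a project may survive forever, an optimal policy need not exist; Cowan, Katehakis and Ross [2023, Section 3] give an example.

## The Basic Theorem

A *stopping rule* for a deck turns its cards in order, deciding before each one, from the cards already seen, whether to go on. Let $V_i^n(z)$ be the supremum of the expected payoffs of stopping rules for project $n$ in state $i$, when a fallback reward $z$ is collected upon quitting before STOP appears. Then⁴

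$$V_i^n(z)=\max\Big\{z,\;R_i^n+\sum_jQ_{ij}^nV_j^n(z)\Big\}. \tag{2}$$

The *reservation price* $Z_i^n$ is the fallback reward at which the two terms are equal:

$$Z_i^n=R_i^n+\sum_jQ_{ij}^nV_j^n(Z_i^n). \tag{3}$$

Losing the fallback reward when STOP appears is the same as paying a fee of $z$. Accordingly, define the *net payoff* of any set $C$ of cards to be

$$u(C)=(\text{sum of the rewards in }C)-z\cdot(\text{number of STOP cards in }C).$$

This is additive over disjoint sets. A stopping rule which turns the cards $C$ earns $z+u(C)$. Hence the second term in (2) equals $z+g_i^n(z)$, where $g_i^n(z)$ is the supremum of $Eu(C)$ over stopping rules that turn at least one card. So (3) says

$$g_i^n(Z_i^n)=0. \tag{4}$$

For each such rule, $Eu(C)$ is affine in $z$, with slope between $-1$ and $-(1-\beta_i^n)$. The supremum $g_i^n$ is finite by (A), so it is continuous and decreases at rate at least $1-\beta_i^n$. Thus (4) has exactly one solution,⁵ and

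$$g_i^n(z)\le-(1-\beta_i^n)(z-Z_i^n)\le 0\qquad\text{for }z\ge Z_i^n. \tag{5}$$

Write $Z^n=Z^n_{i(n)}$ for the current reservation price of project $n$.

**Theorem:** *Assume (A). Any policy which at every decision time selects a project $n^*$ with*

$$Z^{n^*}=\max_n Z^n \tag{6}$$

*is optimal, however ties are broken.*

> ⁴ Equations (2) and (3) are (4) and (5) of Roberts and Weitzman. When rewards are bounded and $\sup\beta_i^n<1$, $V^n(z)$ is the only bounded solution of (2), so the two definitions agree.
>
> ⁵ Equivalently, $Z_i^n$ is the supremum of expected reward per unit probability of termination. See Sonin [2008].

## Proof of the Basic Theorem

A randomized policy is a mixture of nonrandomized ones, so the lemmas need only consider the latter. For a given policy $\pi$, let $C$ be the set of cards it turns, and let $C^n$ be the part of $C$ that comes from deck $n$.

**Lemma 1:** *Let $z\ge Z^n$, and let $B$ be the set of cards turned by some stopping rule for deck $n$ (possibly the whole deck). Then*

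$$E\big[u(C^n\cap B)\mid\text{the other decks}\big]\le0 .$$

**Proof:** Fix the other decks. By independence, this leaves the distribution of deck $n$ unchanged. The first $k$ cards of deck $n$ now determine the course of $\pi$ until it either ends or asks for card $k+1$. They also determine whether card $k+1$ belongs to $B$. Hence $C^n\cap B$ is the set turned by a stopping rule. That rule either turns nothing, or has expected net payoff at most $g^n_{i(n)}(z)$, which is at most $0$ by (5). ∎

**Lemma 2:** *If $Z^1=\max_nZ^n$, then $\Psi^1(S)=\Psi(S)$.*

**Proof:** Set the fee at $z=Z^1$, and let $\varepsilon>0$. By (4), some stopping rule for deck 1 turns a nonempty set of cards $B$ with $Eu(B)\ge-\varepsilon$. Let $F$ be the event that $B$ contains STOP. This event depends only on deck 1.

Given any policy $\pi$, define a policy $\pi^*$ as follows. First turn the cards $B$. If the process survives, follow $\pi$ from its beginning, except that when $\pi$ asks for a card of $B$, simply read that card again. Let $C^*$ be the set of cards turned by $\pi^*$.

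If $F$ does not occur, then $C^*=B\cup C$. If $F$ occurs, then $C^*=B$, and $B$ is the whole of deck 1. In both cases,

$$u(C)-u(C^*)\;=\;u(C^1\cap B)\;-\;u(B)\;+\;\mathbf 1_F\sum_{n\ge2}u(C^n). \tag{7}$$

Take expectations. On the right, the first term contributes at most $0$ by Lemma 1, and $-u(B)$ contributes at most $\varepsilon$. Each term $\mathbf 1_F\,u(C^n)$ contributes at most $0$ by Lemma 1, because $F$ is determined by a deck other than $n$. On the left the fees cancel, since $C$ and $C^*$ each contain exactly one STOP.

The value of $\pi$ therefore exceeds that of $\pi^*$ by at most $\varepsilon$. Since $\pi^*$ selects project 1 first, and $\pi$ and $\varepsilon$ are arbitrary, $\Psi(S)\le\Psi^1(S)$. The reverse inequality is trivial. ∎

**Proof of the Theorem:** What remains is the usual verification step. Take any policy. Let $T$ be the number of cards it turns. For $t<T$, let $S_t$ be the state after $t$ cards, $n_t$ the next project selected, and $r_t$ the reward it pays. Put

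$$\Delta_t=\Psi(S_t)-\Psi^{n_t}(S_t)\ge0 .$$

Applying (1) $k$ times gives

$$\Psi(S)=E\sum_{t<\min(k,T)}(r_t+\Delta_t)+E\big[\Psi(S_k)\mathbf 1_{T>k}\big].$$

On the event $T>k$, $|\Psi(S_k)|$ is at most the conditional expectation of $M$ given the history. So the last term is at most $E[M\mathbf 1_{T>k}]$ in absolute value, and this tends to zero because $T$ is finite. By dominated convergence for the $r_t$ and monotone convergence for the $\Delta_t$,

$$\Psi(S)-(\text{value of the policy})=E\sum_{t<T}\Delta_t. \tag{8}$$

If the policy obeys (6), every $\Delta_t$ is zero by Lemma 2, applied at $S_t$ with the selected project numbered 1. ∎

## Applications

### (1) The Cost of a Wrong Choice

Identity (7) also yields the familiar converse of the theorem, still under (A). Let $Z^1$ be the highest reservation price, and suppose that $\pi$ begins with a project $m\ne1$. Abbreviate $\beta^n=\beta^n_{i(n)}$.

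Now $C^m$ is never empty, so the proof of Lemma 1 and inequality (5) give

$$E\big[u(C^m)\mid\text{the other decks}\big]\le-(1-\beta^m)(Z^1-Z^m).$$

Also $\Pr(F)\ge1-\beta^1$, since $B$ contains the first card of deck 1. Using these two bounds in (7), and letting $\varepsilon\to0$,

$$\Psi(S)-\Psi^m(S)\ge(1-\beta^1)(1-\beta^m)(Z^1-Z^m).$$

Together with (8), this shows that a policy is optimal only if it obeys (6) with probability one.

### (2) Search

In the problem of Weitzman [1979], a box costs $c$ to open and, after a delay with discount factor $\beta<1$, reveals a prize $Y$. Take $Y$ to be discrete with $E|Y|<\infty$. The deck has at most two cards, one for opening the box and one for taking the prize, so (A) holds.

The best nonempty run opens the box and takes the prize if $Y\ge z$. Its expected net payoff is

$$-c-(1-\beta)z+\beta E(Y-z)^+.$$

Equation (4) thus becomes the classical condition

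$$Z=-c+\beta E\max\{Z,Y\}.$$

Lemma 2 says that nothing is lost by opening the leading box at once. If its prize is taken, the search given up at the other boxes would not, on average, have improved on $Z$. If its prize is declined, any plan one had before can still be carried out.

## References

Bertsimas, D., and J. Niño-Mora [1996]: "Conservation Laws, Extended Polymatroids and Multiarmed Bandit Problems; A Polyhedral Approach to Indexable Systems", *Math. Oper. Res.*, 21, 257–306.

Cowan, W., M.N. Katehakis, and S.M. Ross [2023]: "Optimal Activation of Halting Multi-Armed Bandit Models", arXiv:2304.10302.

Dumitriu, I., P. Tetali, and P. Winkler [2003]: "On Playing Golf with Two Balls", *SIAM J. Discrete Math.*, 16, 604–615.

Gittins, J.C. [1979]: "Bandit Processes and Dynamic Allocation Indices", *J. R. Statist. Soc. B*, 41, 148–177.

Gittins, J.C., and D.M. Jones [1974]: "A Dynamic Allocation Index for the Sequential Design of Experiments", in J. Gani, K. Sarkadi, and I. Vincze (eds.), *Progress in Statistics*, North-Holland, 241–266.

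Roberts, K.W.S., and M.L. Weitzman [1980]: "On a General Approach to Search and Information Gathering", M.I.T. Department of Economics Working Paper 263.

Scully, Z., and A. Terenin [2025]: "The Gittins Index: A Design Principle for Decision-Making Under Uncertainty", arXiv:2506.10872.

Sonin, I.M. [2008]: "A Generalized Gittins Index for a Markov Chain and Its Recursive Calculation", *Statist. Probab. Lett.*, 78, 1526–1533.

Tsitsiklis, J.N. [1994]: "A Short Proof of the Gittins Index Theorem", *Ann. Appl. Probab.*, 4, 194–199.

Varaiya, P., J. Walrand, and C. Buyukkoc [1985]: "Extensions of the Multiarmed Bandit Problem: The Discounted Case", *IEEE Trans. Automat. Control*, 30, 426–439.

Weber, R. [1992]: "On the Gittins Index for Multiarmed Bandits", *Ann. Appl. Probab.*, 2, 1024–1033.

Weitzman, M.L. [1979]: "Optimal Search for the Best Alternative", *Econometrica*, 47, 641–654.

Whittle, P. [1980]: "Multi-armed Bandits and the Gittins Index", *J. R. Statist. Soc. B*, 42, 143–149.
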